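# BDF Discretizations of Index 2 Gradient Systems at Singular Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constrained minimization problems can be solved by integrating an index 2 differential algebraic equation (DAE) whose constraint residual decays like $e^{-t}$. We ask which BDF methods still converge when the feasible set is singular. The data are real analytic, the set where the residual does not exceed its initial size is compact, and only the residuals attained at finite times have to be regular values. Starting values are exact, and each implicit step is solved by global minimization. Under these conditions the $k$-step BDF method, $k\le 6$, with step size $h$ converges to a point for every problem if and only if $k=1$, or $k=2$ and $h\le 1/2$, or $k=3$ and $h\le 5/6$. For each $k=4,5,6$ there is a fixed polynomial problem whose exact solution tends to the unique minimizer, while for all small $h$ the iterates oscillate forever, with an amplitude that does not shrink with $h$.

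## 1 Introduction

Let $f:D\to\mathbb R$ and $g:D\to\mathbb R^l$ be smooth, $D\subset\mathbb R^N$ open. To minimize $f$ subject to $g=0$, Schropp [14], [15] integrates the DAE

$$\dot u=-\nabla f(u)+Dg(u)^T\lambda,\qquad \dot v=-B(u)v,\qquad 0=g(u)-v. \tag{1.1}$$

Inequalities are included by means of squared slack variables. Throughout we take $B=I$, as in the numerical tests of [15]. Theorem 2.2 of [15] states that every strictly stable BDF-like method with small constant step size converges to an equilibrium, provided all equilibria are hyperbolic and

(R) all sufficiently small $v\in\mathbb R^l$ are regular values of $g$.

Condition (R) fails for complementarity constraints and for many determinantal constraints. The DAE, however, hardly needs it. From an infeasible initial value the solution runs through the level sets $g=e^{-t}v_0$, and these are usually smooth even when $g^{-1}(0)$ is not. The system then has index 2 at all finite times and degenerates only at $t=\infty$. A discretization with fixed step size is in a worse position, since it eventually works on level sets whose details are much finer than $h$.

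In the present paper we determine the BDF methods and step sizes that survive this degeneration. The family splits between three and four steps, and below the split there are sharp step size bounds which do not depend on the problem.

The closest earlier results concern a fixed energy. Bouchriti, Pierre and Alaa [5] show that the BDF methods up to order five are gradient stable, and Pierre [13] studies the largest admissible step for BDF3. That theory is for semiconvex functions, a class which excludes the indicator functions of nonconvex sets. Matthes and Plazotta [12] define BDF2 steps by minimization, as we do. For a fixed constraint set, convergence of the implicit Euler method is due to Attouch and Bolte [1]. The two-step case is then an inertial proximal method, covered by Boţ, Csetnek and László [4], and Liang, Fadili and Peyré [10] give sufficient conditions for several inertial terms. SQP methods with rank deficient Jacobians are analysed in [2]. None of these works treats multistep methods on degenerating level sets.

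Several of our tools are borrowed. Condition (P) below is a stronger relative of the quadratic stability of [5]. The use of a Łojasiewicz inequality with decaying perturbations follows Huang and Takáč [9]. Sign properties of BDF recursions, for other starting values, were determined by Lóczi [11]. Cycles on roots of unity serve as counterexamples for the heavy ball method in Goujaud, Taylor and Dieuleveut [7].

## 2 The main results

Let $u_0\in D$, $v_0=g(u_0)$ and $M_s=\{u\in D\mid g(u)=sv_0\}$. In place of (R) and hyperbolicity we assume

(S1) $f$ and $g$ are real analytic, and $D_0=\{u\in D\mid \|g(u)\|\le\|v_0\|\}$ is compact.

(S2) $Dg(u)$ has rank $l$ for $u\in M_s$, $0<s\le1$.

For $v_0\ne0$ nothing is required of $Dg$ on the feasible set. The critical values of $g$ on a compact set form a subanalytic null set, so almost every ray from the origin contains only finitely many of them. Thus, given (S1), condition (S2) holds for almost every direction of $v_0$ once $v_0$ is short enough.

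**Lemma 2.1** *Let (S1), (S2) hold. Then the solution $u(t)$ of (1.1) with $u(0)=u_0$ exists for all $t\ge0$ and lies in $M_{e^{-t}}$. There are a nonempty compact subanalytic set $M_*\subset g^{-1}(0)$ and constants $C,a>0$ such that the Hausdorff distance satisfies*

$$d_H(M_s,M_*)\le Cs^a,\qquad 0<s\le1. \tag{2.1}$$

A BDF-like $k$-step method applied to (1.1) reads

$$u_n-\sigma_n=h\beta\big(-\nabla f(u_n)+Dg(u_n)^T\lambda_n\big),\qquad g(u_n)=s_nv_0, \tag{2.2}$$

$$\sigma_n=\sum_{j=1}^k a_ju_{n-j},\qquad (1+h\beta)s_n=\sum_{j=1}^k a_js_{n-j}. \tag{2.3}$$

We use the exact starting values $u_j=u(jh)$, $s_j=e^{-jh}$, $0\le j<k$. The method is assumed to be consistent with $\beta>0$, so that

$$1-\sum_{j=1}^k a_j\zeta^j=(1-\zeta)q(\zeta),\qquad q(\zeta)=\sum_{j=0}^{k-1}q_j\zeta^j,\qquad q(0)=1,\quad q(1)=\beta .$$

Strict stability means that $q$ has no zero in the closed unit disc. The method BDF$k$ is given by

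$$q(\zeta)=\beta\sum_{j=1}^k\frac{(1-\zeta)^{j-1}}{j},\qquad \frac1\beta=1+\frac12+\dots+\frac1k,$$

and it is strictly stable for $k\le6$ (see [8]).

Near a singularity the system (2.2) can have many solutions, so a selection rule is needed. We call $(u_n)$ a *variational sequence* if for all $n\ge k$

$$u_n\ \text{ minimizes }\ J_n(u)=f(u)+\frac{\|u-\sigma_n\|^2}{2h\beta}\ \text{ over }M_{s_n}. \tag{2.4}$$

If $0<s_n\le1$, a minimizer exists by Lemma 2.1, and by (S2) it solves (2.2) with a unique $\lambda_n$. Conversely, let $(u_n,\lambda_n)$ solve (2.2). Taylor expansion of $J_n-\lambda_n^Tg$ gives

$$J_n(u)-J_n(u_n)\ge\Big(\frac1{2h\beta}-C(1+\|\lambda_n\|)\Big)\|u-u_n\|^2,\qquad u\in M_{s_n}.$$

Hence under (R) and for small $h$, rule (2.4) selects precisely the solution with bounded multipliers that is studied in [15].

Our conditions on the method and on the step size are

(P) $\operatorname{Re}q(\zeta)>1/2$ for $|\zeta|=1$.

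(H) $0<s_n\le1$ for all $n$, and $s_n\to0$ geometrically.

Neither condition involves $f$ or $g$.

**Theorem 2.2** *Let (S1), (S2), (P) and (H) hold. Then variational sequences exist, and each of them satisfies $\sum_n\|u_{n+1}-u_n\|<\infty$. Its limit $\bar u$ lies in $M_*$ and minimizes $f(u)+\|u-\bar u\|^2/(2h\beta)$ over $M_*$. Moreover,*

$$\|u_n-\bar u\|=O(n^{-\delta})\ \text{ for some }\delta>0,\qquad \nabla f(u_n)-Dg(u_n)^T\lambda_n\to0 .$$

*For every method with (P), condition (H) holds for all small $h$. There are methods with (P) of every order.*

In particular, $\bar u$ is a Fritz John point. It is a Kuhn–Tucker point of the equality constrained problem if $Dg(\bar u)$ has rank $l$. For the BDF family the conditions are exact.

**Theorem 2.3** *Let $1\le k\le6$ and $h>0$. The variational BDF$k$ sequences exist and converge for all $f,g,u_0$ satisfying (S1), (S2) if and only if*

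$$k=1,\qquad\text{or}\qquad k=2,\ h\le\tfrac12,\qquad\text{or}\qquad k=3,\ h\le\tfrac56 .$$

The counterexamples behind Theorem 2.3 may depend on $h$. The next result shows that for $k\ge4$ it does not help to fix the problem and then reduce the step size.

**Theorem 2.4** *Let $k\in\{4,5,6\}$. There are polynomials $f:\mathbb R^6\to\mathbb R$, $g:\mathbb R^6\to\mathbb R^2$, a number $c>0$ and a nonempty open set $W\subset\mathbb R^6$ such that for every $u_0\in W$ the following holds.*

*(i) Conditions (S1), (S2) are satisfied. The exact solution tends to $0$, which is the unique minimizer of $f$ on $g^{-1}(0)$, and $f(0)=0$.*

*(ii) There is $h_0>0$ such that for $0<h\le h_0$ variational BDF$k$ sequences exist, and each of them satisfies*

$$\|u_{n+1}-u_n\|\ge c,\qquad f(u_n)\ge c\qquad\text{for all large }n .$$

The position of the barrier has a simple explanation. If the iterates move along equally spaced points of a line, then $\sigma_n$ lies $1-\beta$ spacings ahead of $u_{n-1}$. For $\beta<1/2$ the nearest point is the next one, and the motion continues without any force. Now $\beta=6/11$ for BDF3 and $\beta=12/25$ for BDF4. A singular set can offer such configurations at every scale.

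Let us note the practical consequences. If the constraints may be singular, BDF3 is the last safe member of the family, and higher order has to be bought with additional steps. For $B=\eta I$ a rescaling of time turns the step size bounds into $\eta h\le1/2$ and $\eta h\le5/6$. Large steps are therefore admissible if the constraint stabilization is weakened accordingly.

**Remark:** All three theorems refer to the rule (2.4). We make no claim about other choices among the solutions of (2.2), about variable step sizes or about half-explicit methods.

## 3 Existence of the discrete dynamics

**Proof of Lemma 2.1:** On the open set where $Dg$ has rank $l$, the DAE is equivalent to an ODE for $u$, and $g(u(t))=e^{-t}v_0$ along its solution. For $t\le T$ the solution stays in the compact subset $\bigcup_{e^{-T}\le s\le1}M_s$ of that open set. So it exists for all $t\ge0$, and every $M_s$, $0<s\le1$, is nonempty.

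The set $X=\{(u,s)\mid 0<s\le1,\ u\in M_s\}$ is globally subanalytic, and so is $M_*=\{u\mid (u,0)\in\overline X\}$. A bounded globally subanalytic function of $s>0$ has a limit as $s\to0$, and approaches it at a rate $O(s^a)$ for some $a>0$ (see [6]).

For $u\in M_*$ the function $\operatorname{dist}(u,M_s)$ has lower limit $0$ and hence limit $0$. These functions are 1-Lipschitz in $u$, so the convergence is uniform on $M_*$. By compactness, $\sup_{u\in M_s}\operatorname{dist}(u,M_*)\to0$ as well. Thus the globally subanalytic function $d_H(M_s,M_*)$ tends to $0$, and (2.1) follows. ∎

The existence of the iterates now depends only on the scalar recursion (2.3).

**Lemma 3.1**

*(a) For a strictly stable method and small $h$ we have $s_n=\rho_h^n(1+O(h^2))$ uniformly in $n$, where $\rho_h=1-h+O(h^2)$. In particular, $s_n$ is decreasing and (H) holds.*

*(b) Condition (H) holds for BDF1 with any $h$, for BDF2 with $h\le1/2$ and for BDF3 with $h\le5/6$.*

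*(c) For BDF2 with $h>1/2$ and for BDF3 with $h>5/6$, the sequence $s_n$ tends to $0$ and takes both signs infinitely often.*

**Proof:** (a) The companion matrix of the recursion has a simple eigenvalue $\rho_h=1-h+O(h^2)$. On the complementary invariant subspace its powers decay at a geometric rate which is uniform for small $h$. The starting vector $(e^{-jh})_j$ differs from the eigenvector $(\rho_h^j)_j$ by $O(h^2)$. This proves (a).

(b), (c) For BDF1 we have $s_n=(1+h)^{-n}$. For BDF2 the ratios $r_n=s_n/s_{n-1}$ obey

$$r_{n+1}=\frac{4-1/r_n}{3+2h}.$$

If $h\le1/2$, then $r_1=e^{-h}\in[1/2,1]$, and this interval is mapped into $[1/2,\,3/(3+2h)]$. So (H) holds. If $h>1/2$, both characteristic roots are nonreal of modulus $(3+2h)^{-1/2}$, which gives (c).

For BDF3, the sequence $\zeta^{-n}$ solves the recursion if and only if $2\zeta^3-9\zeta^2+18\zeta=11+6h$. The left side is increasing on $\mathbb R$. The real root is $\zeta_0=1+\alpha$, where $\alpha>0$ and

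$$h=\alpha-\frac{\alpha^2}{2}+\frac{\alpha^3}{3}.$$

Thus $h\le5/6$ is equivalent to $\alpha\le1$. The other roots $\zeta_1,\bar\zeta_1$ solve

$$2\zeta^2+(2\zeta_0-9)\zeta+Q=0,\qquad Q=2\zeta_0^2-9\zeta_0+18 .$$

They satisfy $|\zeta_1|^2=Q/2>1$ and $16(\operatorname{Im}\zeta_1)^2=12(\zeta_0-3/2)^2+36$. Therefore $s_n\to0$ geometrically, and $\nu=\zeta_0/\zeta_1$ satisfies

$$|\operatorname{Im}\nu|\ge 3\zeta_0/Q,\qquad |\nu|\le1\iff\zeta_0\le2 .$$

Put $\gamma=\zeta_0e^{-h}$. Since $h-\log(1+\alpha)=\int_0^\alpha t^3(1+t)^{-1}dt$, we have $0<1-\gamma\le\alpha^4/4$. The sequence $\zeta_0^ns_n$ starts with $1,\gamma,\gamma^2$. Lagrange interpolation at the nodes $1,\nu,\bar\nu$ yields

$$\zeta_0^ns_n=A^2+A\chi\,|\nu|^n\cos(n\arg\nu+\psi),\qquad A=\frac{|\gamma-\nu|}{|1-\nu|},\quad \chi=\frac{1-\gamma}{|\operatorname{Im}\nu|},$$

with some phase $\psi$. For $h>5/6$ the oscillating term dominates, and (c) follows.

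For $h\le5/6$ we have $Q\le11$, and hence

$$|A-1|\le\chi\le\frac{11\alpha^4}{12(1+\alpha)}<\frac\alpha2\le\frac12 .$$

Thus $A>\chi$, and $0<\zeta_0^ns_n\le(1+\chi)(1+2\chi)\le\zeta_0^2$. This proves (H). ∎

## 4 The convergent case

We use the nonsmooth Łojasiewicz inequality of Bolte, Daniilidis and Lewis [3], Theorem 3.1. It applies to subanalytic functions which have closed domain and are continuous on it. Let $F=f$ on $M_*$ and $F=+\infty$ elsewhere. By compactness the inequality takes the following form. For each $c\in\mathbb R$ there are $\theta\in(1/2,1)$ and $C>0$ with

$$|F(u)-c|^\theta\le C\|p\| \tag{4.1}$$

for all $u\in M_*$ with $F(u)$ close to $c$ and all limiting subgradients $p\in\partial F(u)$.

**Proof of Theorem 2.2:** Existence follows from (H) and Lemma 2.1. All iterates lie in $D_0$, so the functions $J_n$ are uniformly Lipschitz on $D_0$. By (2.1) and (H) there is $\vartheta\in(0,1)$ such that $d_H(M_{s_n},M_*)\le C\vartheta^n$. Consequently

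$$J_n(u_n)\le J_n(u)+C\vartheta^n\qquad\text{for }u\in M_*\cup M_{s_{n-1}}. \tag{4.2}$$

Put $d_n=u_n-u_{n-1}$ and $\Delta_n^2=\sum_{j=0}^{k-1}\|d_{n-j}\|^2$. Then $u_n-\sigma_n=\sum_jq_jd_{n-j}$, and (4.2) with $u=u_{n-1}$ becomes

$$2\Big\langle\sum_jq_jd_{n-j},\,d_n\Big\rangle-\|d_n\|^2\le2h\beta\big(f(u_{n-1})-f(u_n)\big)+C\vartheta^n. \tag{4.3}$$

We sum (4.3) over the indices $n+1,\dots,m$. Suppose first that all $d_i$ outside this range are replaced by $0$. By Parseval's identity the sum of the left sides is then at least $\kappa_0\sum_{i=n+1}^m\|d_i\|^2$, where

$$\kappa_0=\min_{|\zeta|=1}\big(2\operatorname{Re}q(\zeta)-1\big)>0 .$$

The omitted terms are at most $k^2$ products of one of the vectors in $\Delta_n$ with some $d_i$, $n<i\le m$. Young's inequality therefore gives

$$\frac{\kappa_0}{2}\sum_{i=n+1}^m\|d_i\|^2\le2h\beta\big(f(u_n)-f(u_m)\big)+C\Delta_n^2+C\vartheta^n. \tag{4.4}$$

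It follows that $\sum\|d_i\|^2<\infty$. Moreover, (4.4) shows $\limsup_mf(u_m)\le\liminf_nf(u_n)$, so $f(u_n)$ has a limit $c$. With $R_n=\sum_{i>n}\|d_i\|^2$ we obtain

$$R_n\le C\big(|f(u_n)-c|+\Delta_n^2+\vartheta^n\big). \tag{4.5}$$

The iterates need not lie in $M_*$, so (4.1) cannot be applied to them directly. Let $\tilde u_n$ minimize $J_n(u)+\|u-u_n\|^2$ over $M_*$. Comparing with a point of $M_*$ nearest to $u_n$, and then using (4.2), we find

$$J_n(\tilde u_n)+\|\tilde u_n-u_n\|^2\le J_n(u_n)+C\vartheta^n\le J_n(\tilde u_n)+C\vartheta^n .$$

Thus $\|\tilde u_n-u_n\|\le C\vartheta^{n/2}$. By minimality,

$$-\frac{\tilde u_n-\sigma_n}{h\beta}-2(\tilde u_n-u_n)\in\partial F(\tilde u_n),$$

and this vector has norm at most $C(\Delta_n+\vartheta^{n/2})$. Now (4.1) implies, for large $n$,

$$|f(u_n)-c|\le C\big(\Delta_n^{1/\theta}+\vartheta^{n/2}\big).$$

We insert this into (4.5) and use $\Delta_n^2=R_{n-k}-R_n$. For $S_n=R_n+\vartheta^{n/2}$ the result is

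$$S_n^{2\theta}\le C(S_{n-k}-S_n). \tag{4.6}$$

This implies that $S_n^{1-2\theta}-S_{n-k}^{1-2\theta}$ is bounded below by a positive constant. If $S_n\ge S_{n-k}/2$, use (4.6) and the mean value theorem. Otherwise the bound follows from the boundedness of $(S_n)$. Hence $R_n=O(n^{-1/(2\theta-1)})$, and

$$\sum_{n<i\le2n}\|d_i\|\le(nR_n)^{1/2}=O(n^{-\delta}),\qquad \delta=\frac{1-\theta}{2\theta-1}>0 .$$

Summation over dyadic blocks proves finite length and the stated rate. Since $\sigma_n\to\bar u$, the remaining properties of $\bar u$ follow by passing to the limit in (4.2) and (2.2).

By the minimum principle, (P) gives $\operatorname{Re}q>1/2$ on the closed unit disc. So the method is strictly stable, and Lemma 3.1(a) yields (H) for small $h$.

It remains to construct methods of a given order $p$. We take $\beta=1$. With $L(\zeta)=-\log\zeta/(1-\zeta)$, the order condition is $q=L+O((1-\zeta)^p)$. Let $\pi_m=(1+\zeta+\dots+\zeta^{m-1})/m$, and let $T_m$ be the Taylor polynomial of degree $p-1$ of $(L-1)/(\zeta\pi_m^p)$ at $\zeta=1$. Then

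$$q=1+\zeta\,\pi_m^p\,T_m$$

satisfies $q(0)=1$ and the order condition.

On the disc $|1-\zeta|\le1/(2m)$ we have $|\pi_m|\ge1/3$ and $L-1=O(1/m)$. By Cauchy's estimate, the coefficient of $(1-\zeta)^j$ in $T_m$ is $O(m^{j-1})$. On the unit circle, $|\pi_m|\le\min\{1,\,2/(m|1-\zeta|)\}$. Therefore $q=1+O(1/m)$ there, and (P) holds for large $m$. ∎

**Proof of Theorem 2.3, sufficiency:** For $|\zeta|=1$ and $x=\operatorname{Re}\zeta$, the function $2\operatorname{Re}q-1$ equals

$$1,\qquad \frac{3-2x}{3},\qquad \frac{8x^2-14x+7}{11}$$

for $k=1,2,3$, respectively. All three are positive on $[-1,1]$. The claim follows from Lemma 3.1(b) and Theorem 2.2. ∎

## 5 The divergent cases

For $k=4,5,6$ we need the following values. Here $\sum_ja_j\mathrm i^{-j}=\kappa-\mathrm i\kappa'$, and the entries of each row are to be divided by the denominator shown.

| $k$ | denominator | $a_1,\dots,a_k$ | $\sum_{i\ge j}q_i$ for $j=0,\dots,k-1$ | $\kappa$ | $\kappa'$ |
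|---|---|---|---|---|---|
| 4 | 25 | 48, −36, 16, −3 | 12, −13, 10, −3 | 33 | 32 |
| 5 | 137 | 300, −300, 200, −75, 12 | 60, −77, 86, −51, 12 | 225 | 112 |
| 6 | 147 | 360, −450, 400, −225, 72, −10 | 60, −87, 126, −111, 52, −10 | 235 | 32 |

In all three cases

$$\kappa>\kappa'>0,\qquad \kappa>1,\qquad \sum_{i\ge j}q_i<1\ \text{ for all }j. \tag{5.1}$$

The first inequality lets the iterates rotate through $1,\mathrm i,-1,-\mathrm i$ without any force. The second pushes such a rotation outwards. The third is used to start the rotation from rest, by leading the iterates down a staircase of points.

**Lemma 5.1** *Let $k\in\{4,5,6\}$. There are $K>k$ and numbers $y_0<\dots<y_K=0$, $\phi_0>\dots>\phi_K=0$ with the following property. Put $y_n=y_0$ for $n<0$, $y_n=0$ for $n>K$, and*

$$\hat y_n=\sum_{j=1}^ka_jy_{n-j},\qquad c_j(Y,\mu)=(y_j-Y)^2+\mu\phi_j,\quad 0\le j\le K .$$

*Then $c_j(\hat y_n,1)$ is minimal exactly for $j\in\{0,1\}$ if $n=1$, and exactly for $j=\min(n,K)$ if $n\ge2$.*

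**Proof:** Let $\omega=1-\zeta$. Define $E_n$ by $\sum E_n\zeta^n=\zeta\omega^{-k-1}$, with $E_n=0$ for $n\le0$, and put $\hat E_n=\sum_ja_jE_{n-j}$. Using $\beta\sum_{j\le k}1/j=1$ we compute

$$\sum(E_n-\hat E_n)\zeta^n=\beta\zeta\sum_{j=1}^k\frac{\omega^{j-k-1}}{j},\qquad \sum(\hat E_n-\hat E_{n-1})\zeta^n=\beta\zeta\sum_{j=1}^k\frac{\omega^{-k}-\omega^{j-k}}{j}.$$

Hence $\hat E_n\le E_n$ and $0=\hat E_1<\hat E_2<\cdots$. We set $y_n=E_n-E_K$ for $n\le K$, so that $\hat y_n=\hat E_n-E_K$ for $n\le K$.

Let $d=y_K-y_{K-1}$. Since $E_n$ is a polynomial in $n\ge0$, the ratios of consecutive differences tend to $1$. From $y_n-\hat y_n=\sum_iq_i(y_{n-i}-y_{n-i-1})$ we obtain, as $K\to\infty$,

$$\hat y_{K-1}/d\to-1-\beta,\qquad \hat y_{K+j}/d\to-\sum_{i\ge j}q_i\quad(0\le j<k).$$

Also $\hat y_n=0$ for $n\ge K+k$. By (5.1) we can fix $K>k$ such that $\hat y_n>\hat y_{K-1}$ for all $n\ge K$.

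Put $t_1=\hat y_1=y_0$. For $2\le j\le K$ choose $t_j$ slightly larger than $\hat y_{j-1}$, so that $t_j<\hat y_n$ for all $n\ge j$ and $2t_j<y_{j-1}+y_j$. Then $t_1<\dots<t_K$. Define $\phi_K=0$ and

$$\phi_{j-1}-\phi_j=(y_j-y_{j-1})(y_j+y_{j-1}-2t_j)>0 .$$

This gives $c_{j-1}(Y,1)-c_j(Y,1)=2(y_j-y_{j-1})(Y-t_j)$, from which the assertion follows. ∎

The case $n=1$ of the lemma implies

$$c_j(y_0,\mu)-c_0(y_0,\mu)\ge(1-\mu)(y_j-y_0)^2\qquad(0\le\mu\le1), \tag{5.2}$$

and for $j=1$ equality holds for all $\mu$.

**Proof of Theorem 2.3, necessity:** First let $k=2$, $h>1/2$ or $k=3$, $h>5/6$. We take $N=l=1$,

$$g(u)=u(u^2-1)^2,\qquad f(u)=-L(2u^2+u),$$

and $u_0>1$ close to $1$. Then (S1), (S2) hold, and the iterates are bounded independently of $L$. For small $s>0$ the set $M_s$ consists of points near $0$ and near $1$. For small $s<0$ it consists of points near $0$ and near $-1$. If $L$ is large, (2.4) selects a point near $\operatorname{sign}s_n$. By Lemma 3.1(c), both $1$ and $-1$ are accumulation points of $(u_n)$.

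Now let $k\in\{4,5,6\}$ and $h>0$. Consider the $K+4$ points $p_n=(y_n,\varepsilon\mathrm i^n)\in\mathbb R\times\mathbb C$, $n\ge0$. In linear coordinates whose first component separates them, they are the regular zeros of a map

$$g(x)=\big(P_1(x_1),\ x_2-P_2(x_1),\ x_3-P_3(x_1)\big)$$

with polynomials $P_i$, and $g$ has no other zeros. Let $f$ be a polynomial with $2h\beta f(p_n)=\mu\phi_{\min(n,K)}$, and let $u_0=p_0$. Then (S1), (S2) hold and the exact solution is constant.

Choose $\mu>1$ close to $1$, and then $\varepsilon>0$ small. Lemma 5.1 and the equality case of (5.2) give $u_{k-1+n}=p_n$ for $n<K$. For $n\ge K$ they show that the first coordinate of $u_{k-1+n}$ is $0$. The second coordinate of the predictor is then $\varepsilon\mathrm i^n(\kappa-\mathrm i\kappa')$. Since $\kappa>\kappa'>0$, the point $p_n$ is chosen again. So the sequence eventually has period four. ∎

**Proof of Theorem 2.4:** The construction places a shrinking copy of the staircase next to a singular point at which four thin branches meet. The constants are chosen in the order $\varepsilon,m,\tau_*,u_0,h_0$.

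*Step 1: the problem.* Write $u=(\tau,x)$ with $x=(\xi,z,y,b)\in\mathbb R\times\mathbb C\times\mathbb R\times\mathbb R$. Let $r(\xi)=\xi\sqrt{1-\xi^2}$ and, for a small $\varepsilon>0$,

$$\Sigma=\{(\xi,\varepsilon r(\xi)\mathrm i^j,0,0)\mid |\xi|\le1,\ j\in\mathbb Z\},$$

$$G_j(\tau)=(\tau^3,\ \varepsilon\tau^3\mathrm i^j,\ \tau^2y_j,\ \tau^3\phi_j),\qquad 0\le j<K .$$

The set $Z_\tau=\Sigma\cup\{G_0(\tau),\dots,G_{K-1}(\tau)\}$ is the zero set of

$$P(\tau,x)=\Big(y^2+b^2+(\operatorname{Im}z^2)^2+\big(|z|^2-\varepsilon^2\xi^2(1-\xi^2)\big)^2\Big)\prod_{j<K}\|x-G_j(\tau)\|^2 .$$

For an odd integer $m$ we put

$$f(u)=\xi^2+b,\qquad g(u)=(\tau^m,\ P(\tau,x)).$$

The map $g$ is proper and $g^{-1}(0)=\{0\}\times\Sigma$. On this set $f$ has the unique minimizer $0$.

Consider the minimum of $P(\tau,\cdot)$ over the points at distance at least $\tau^9/2$ from $Z_\tau$. Consider also the least positive critical value of $P(\tau,\cdot)$, taken to be $1$ if there is none. Both are positive semialgebraic functions of $\tau>0$. We choose $m$ and $\tau_*$ such that both exceed $2\tau^m$ for $0<\tau<\tau_*$.

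For $\gamma\in[1/2,2]$, the level set $X_\tau=\{x\mid P(\tau,x)=\gamma\tau^m\}$ is then regular and lies within $\tau^9/2$ of $Z_\tau$. The sets $\Sigma,\{G_0\},\dots,\{G_{K-1}\}$ have mutual distances at least a constant times $\tau^2$. So, for small $\tau_*$, shifting a point of $Z_\tau$ by $\tau^9$ in the $b$-direction gives a point at distance $\tau^9$ from $Z_\tau$. The connecting segment meets $X_\tau$. Hence

$$d_H(X_\tau,Z_\tau)\le\tau^9. \tag{5.3}$$

We define the nonempty open set

$$W=\{(\tau,x)\mid 0<\tau<\tau_*,\ \|x-G_0(\tau)\|<\tau^9,\ \tau^m/2<P(\tau,x)<2\tau^m\}.$$

For $u_0=(\tau_0,x_0)\in W$ we have $M_s=\{\tau\}\times X_\tau$ with $\tau=s^{1/m}\tau_0$ and $\gamma=P(u_0)/\tau_0^m$. Thus (S1), (S2) hold. By continuity the exact solution stays within $\tau^9$ of $G_0(\tau)$, so it tends to $0$. This proves (i).

*Step 2: the staircase.* For small $h$, Lemma 3.1(a) shows that variational sequences $u_n=(\tau_n,x_n)$ exist, that $\tau_n$ decreases to $0$, and that $\tau_{n+1}/\tau_n=1+O(h)$. The point $x_n$ minimizes $Q_n'+Q_n''$ over $X_{\tau_n}$, where

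$$Q_n'=(\xi-\sigma_n^\xi)^2+|z-\sigma_n^z|^2+2h\beta\xi^2,\qquad Q_n''=(y-\sigma_n^y)^2+(b-\sigma_n^b)^2+2h\beta b .$$

Superscripts denote the components of $\sigma_n$. Let $x_n'$ be a point of $Z_{\tau_n}$ nearest to $x_n$. By (5.3), it minimizes $Q_n'+Q_n''$ over $Z_{\tau_n}$ up to an error $O(\tau_n^9)$.

Put $Y_n=\sigma_n^y/\tau_n^2$ and $\mu_n=2h\beta/\tau_n$. All $b$-components are $O(\tau_n^3)$, so

$$\begin{aligned}\tau_n^{-4}Q_n''(G_j(\tau_n))&=c_j(Y_n,\mu_n)+O(\tau_n^2),\\ \tau_n^{-4}Q_n''|_\Sigma&=c_K(Y_n,\mu_n)+O(\tau_n^2).\end{aligned} \tag{5.4}$$

As long as the preceding $k$ iterates are near points $G_j$, the function $Q_n'\ge0$ is $O(\tau_n^6)$ at every $G_j$ and at $0\in\Sigma$. The choice between $G_0,\dots,G_{K-1}$ and $\Sigma$ is then decided by the numbers $c_0,\dots,c_K$, up to an error $O(\tau_n^2)$.

While the preceding iterates are near $G_0$, we have $Y_n=y_0+O(h+\tau_n^7)$. By (5.2), $x_n'=G_0(\tau_n)$ as long as $\mu_n\le1/2$, provided $\tau_*$ and $h$ are small. Afterwards $\tau_n=O(h)$, and all errors are $O(h)$.

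The numbers $\mu_n$ start below $1/2$ and increase to infinity by factors $1+O(h)$. By (5.2) and its equality case, there is a first index $n_1+1$ at which $G_0$ is not chosen, and $\mu_{n_1+1}=1+O(h)$. Lemma 5.1 and induction now give

$$x'_{n_1+j}=G_j(\tau_{n_1+j}),\qquad 1\le j<K .$$

We claim that $x_n'\in\Sigma$ for all $n\ge n_2=n_1+K$. The $(\xi,z)$-component of each $G_j$ is within $O(\tau_n^9)$ of that of a point of $\Sigma$. By (5.4) it therefore suffices to show that $c_j(Y_n,\mu_n)-c_K(Y_n,\mu_n)$ is bounded below by a positive constant for $j<K$. We argue by induction.

- For $n<n_2+k$ we have $Y_n=\hat y_{n-n_1}+O(h)$ and $\mu_n=1+O(h)$, so Lemma 5.1 applies.
- For $n\ge n_2+k$ we have $Y_n=O(\tau_n^7)$. Since $\phi_j>0$, the difference is at least $y_j^2-O(h)$.

This proves the claim. So for $n\ge n_2$ the point $x_n'$ minimizes $Q_n'$ over $\Sigma$ up to an error $O(\tau_n^9)$.

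*Step 3: the rotation grows.* Put

$$\bar\xi_n=\beta^{-1}\sum_jq_j\xi_{n-j},\qquad \delta_n=(\xi_{n-j}-\xi_{n-j-1})_{0\le j\le k-2}.$$

Then $\xi_n-\sigma_n^\xi=\beta(\bar\xi_n-\bar\xi_{n-1})$. By strict stability there are a norm and a number $\vartheta<1$ such that

$$\|\delta_n\|\le\vartheta\|\delta_{n-1}\|+C|\xi_n-\sigma_n^\xi|. \tag{5.5}$$

We show by induction for $n\ge n_2-1$ that

$$\begin{gathered}\tfrac12\tau_{n_2}^3\le\bar\xi_n\le\tfrac45,\qquad \|\delta_n\|\le\varepsilon\bar\xi_n,\\ z_{n-j}=\varepsilon r(\xi_{n-j})\,\mathrm i^{\,n-j-n_1}+O(\tau_{n-j}^9)\quad(0\le j<k).\end{gathered} \tag{5.6}$$

For $n=n_2-1$ this follows from Step 2, because $K>k$.

Assume (5.6) for $n-1$ and write $\bar\xi=\bar\xi_{n-1}$. We have $\tau_n\le\tau_{n_2}=O(h)$ and hence $\tau_n^{9/2}=O(h^{3/2})\bar\xi$. So for small $h$ we may assume $h\le\varepsilon^3$, and that the errors $O(\tau_n^{9/2})$ are at most $\varepsilon^3\bar\xi$. The constants in the following $O$-terms do not depend on $\varepsilon$. From (5.6),

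$$\sigma_n^\xi=\bar\xi\,(1+O(\varepsilon)),\qquad \sigma_n^z=\varepsilon r(\bar\xi)\,\mathrm i^{\,n-n_1}\big(\kappa-\mathrm i\kappa'+O(\varepsilon)\big).$$

Comparison with a point of $\Sigma$ at $\xi=\sigma_n^\xi$ shows that the $\xi$-component of $x_n'$ is $\bar\xi(1+O(\varepsilon))$. Since $\kappa>\kappa'>0$, the branch with direction $\mathrm i^{\,n-n_1}$ is better than the other three by at least a constant times $\varepsilon^2\bar\xi^2$. So $x_n'$ lies on that branch. There, up to a constant,

$$Q_n'=(\xi-\sigma_n^\xi)^2+\varepsilon^2\big(r(\xi)-\varrho_n\big)^2+2h\beta\xi^2,\qquad \varrho_n=r(\bar\xi)\big(\kappa+O(\varepsilon)\big).$$

For small $\varepsilon$ this function has second derivative at least $1$ on $[0,9/10]$. Thus $\xi_n$ is within $O(\tau_n^{9/2})$ of its critical point. Using $rr'=\xi(1-2\xi^2)$ we obtain

$$\beta(\bar\xi_n-\bar\xi)=\xi_n-\sigma_n^\xi=\varepsilon^2\bar\xi\,\big[(\kappa-1)(1-2\bar\xi^2)+O(\varepsilon)\big]. \tag{5.7}$$

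For small $\varepsilon$, (5.5) and (5.7) reproduce the bound $\|\delta_n\|\le\varepsilon\bar\xi_n$. Since $\kappa>1$, the sequence $\bar\xi_n$ grows at least by a fixed factor greater than $1$ while it is at most $3/5$. It decreases when it is at least $3/4$, and it changes by $O(\varepsilon^2)$ per step. This completes the induction and shows that $\bar\xi_n\in[1/2,4/5]$ for all large $n$.

For these $n$ we have $f(u_n)\ge1/5$ and $|z_n|\ge\varepsilon/3$. By (5.6), $z_n$ turns through a right angle in every step, up to an error which tends to $0$. Hence (ii) holds with $c=\min\{1/5,\varepsilon/3\}$. ∎
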